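# Limits of Sparse High-order Regularization on Data Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order regularizers are used in semi-supervised learning to exclude discontinuous solutions, and sparse ones are needed for large datasets. We determine when both goals can be met. We ask that a quadratic regularizer on $u$ points enforce Hölder continuity with a fixed exponent $\alpha\in(0,1/2)$, and give bounded energy to ambient functions with $s>m/2$ bounded derivatives. The bounds must be uniform in the ambient dimension $n$ and over $m$-manifolds with a bounded $C^r$ atlas, $r\ge2$. For $m<2r$, a matrix with $O(u)$ nonzero entries suffices. For $2r\le m<4r$, the worst case needs $u^{2-2(r-\alpha)/m}$ nonzero entries and this many suffice, both up to logarithmic factors. For $m\ge4r$, even dense matrices fail, and we find the exact power of $n$ by which they fail. For bounded curvature ($r=2$), the transitions occur at dimensions four and eight. The lower bounds hold for uniform random samples from intrinsically flat manifolds.

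## 1. Introduction

Graph Laplacian regularization degenerates on high-dimensional manifolds: a few labels can be fitted by narrow spikes at almost no cost [12]. Zhou and Belkin [18] addressed this with powers of the Laplacian, which make the matrix denser. Kim, Tompkin, Pfister and Theobalt [8] proposed to recover sparsity by summing local high-order energies, each computed from $k$ neighbors projected onto a tangent plane. They support this first-order surrogate geometry through a bound on the second fundamental form.

This raises a question. Excluding spikes takes more than $m/2$ derivatives of the function, while a curvature bound controls only two derivatives of the manifold. How far can any regularizer go with so little geometric regularity?

Existing analyses fix the domain. Weihs and Thorpe [17] prove consistency of Laplacian powers on the flat torus. Davydov and Schaback [6] relate the accuracy of Euclidean stencils to polynomial exactness, and Schäfer et al. [14] obtain sparse factors of near-linear size for Sobolev-type kernels. Closest to our question, Schölpple and Steinwart [15] show that a reproducing kernel Hilbert space fits between two classical smoothness spaces on an $m$-dimensional domain essentially when their orders differ by $m/2$. They do not consider sparsity or uniformity over embeddings.

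We give lower bounds and matching constructions, under the requirements stated in the abstract and formalized in Sec. 2. For bounded curvature they read as follows.

| Dimension | Best worst-case guarantee |
|---|---|
| $m\le3$ | $O(1)$ nonzero entries per point |
| $4\le m\le7$ | $u^{1-(4-2\alpha)/m}$ nonzero entries per point, up to logarithms |
| $m\ge8$ | no bound uniform in $n$, at any density |

The first row is what classical Sobolev theory suggests. Our contribution is the other two.

## 2. Problem statement

Let $\mathcal X=\{X_1,\dots,X_u\}$ be $u\ge2$ distinct points on a manifold $M\subset\mathbb R^n$, the first $l$ of which have labels $Y_i$. Transductive learning minimizes

$$\sum_{i=1}^l(Y_i-f_i)^2+\lambda R(f),\qquad R(f)=f^\top Rf,$$

over $f\in\mathbb R^u$. A *regularizer* is any positive semidefinite matrix $R$, which may depend on $\mathcal X$ in any way. We identify functions with their values on $\mathcal X$.

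Fix integers $m\ge1$, $r\ge2$ and $s>m/2$, a number $\alpha\in(0,1/2)$, and a constant $A$ that is sufficiently large in terms of $m$ and $r$. Constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on these five parameters.

**Manifolds.** A *patch* is a $C^r$ map $\phi:[0,1]^m\to\mathbb R^n$ with

$$|\partial^\beta\phi|\le A\quad(1\le|\beta|\le r),\qquad |x-x'|\le A|\phi(x)-\phi(x')|.$$

The class $\mathcal M_n$ consists of the $m$-dimensional submanifolds of $\mathbb R^n$ that are unions of at most $A$ patches, such that any two points within distance $1/A$ share a patch. The case $r=2$ expresses bounded curvature and size, without near self-intersections.

**Smooth functions.** The class $\mathcal F$ consists of all $F\in C^s(\mathbb R^n)$ with $\|D^qF\|\le1$ everywhere, for $0\le q\le s$. The norm of a multilinear form is its supremum over unit vectors.

**Definition 1.** A regularizer is *$\alpha$-continuous* if

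$$|f_i-f_j|\le|X_i-X_j|^\alpha R(f)^{1/2}\quad\text{for all }f,i,j.$$

Its *price* is $\Lambda(R)=\sup_{F\in\mathcal F}R(F)$.

A sufficiently large multiple of any connected graph Laplacian is $\alpha$-continuous. The issue is whether continuity can be enforced at a bounded price.

**Definition 2.** A regularizer is *$k$-sparse* if it has at most $ku$ nonzero entries. It has *stencil size $k$* if it is a sum of any number of positive semidefinite forms, each involving at most $k$ data points.

The regularizers in Secs. 4 and 5 of [8] have stencil size $k$. Our definition also allows points other than nearest neighbors. Results are expressed through

$$\sigma=\frac m2+\alpha,\qquad \theta=1-\frac{2(r-\alpha)}m,\qquad \gamma(t)=\frac1m\sum_{i\ge2}(t-ir)_+ .$$

Note that $\sigma<s$ and that $\sigma$ is not an integer. All proofs are in the supplemental material that follows the conclusion.

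## 3. Sparse regularization on wrinkled manifolds

Our first goal is a manifold whose own coordinate functions are expensive for every sparse regularizer that penalizes jumps.

**Wrinkles.** Let $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. Fix a smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^m$, equal to $1$ on a set of volume at least $1-1/(20m)$. Cut the torus into $L^m$ equal cubes $Q$, and let $\psi_Q$ be $\psi$ rescaled to $Q$. A *wrinkle of frequency $L$* is a map

$$g=L^{-r}\sum_Q\psi_Q\,v_Q,\qquad v_Q\in\mathbb R^p,\quad |v_Q|=1. \tag{1}$$

Its derivatives up to order $r$ are bounded, however the directions $v_Q$ are chosen.

**Lemma 1.** *Let $g_1,\dots,g_q$ be wrinkles, where $q\le m$, and let $n\ge qp+C$. There is a $C^\infty$ isometric embedding $\phi$ of the flat torus, with image in $\mathcal M_n$, such that:*

1. *for each $q$-linear form $T$, we have $T(g_1,\dots,g_q)=C\|T\|\,F\circ\phi$ for some $F\in\mathcal F$;*
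2. *for each cube $Q$ of side $1/L$, we have $\psi_Q=CL^s\,F\circ\phi$ for some $F\in\mathcal F$.*

We take one wrinkle with about $u$ cubes and random directions in dimension $p\asymp k\log u$. This is too many directions for a sparse matrix to cancel, but few enough that each coordinate oscillates substantially.

**Proposition 1.** *Let $u\ge C$, $k\ge1$ and $n\ge Ck\log u$ be integers. There is a smooth $M\in\mathcal M_n$, isometric to the flat torus, for which $u$ independent uniform points have the following property with probability at least $1-e^{-cu}$. Let $R$ be any regularizer that is $k$-sparse or has stencil size $k$.*

1. *If $\Lambda(R)\le1$, there are at least $cu$ disjoint pairs with $|X_i-X_j|\lesssim u^{-1/m}$, each admitting an $f$ with*
$$f_i-f_j=1,\qquad R(f)\lesssim k\,u^{2r/m-1}\log u.$$
2. *If $R$ is $\alpha$-continuous, then $\Lambda(R)\gtrsim u^\theta/(k\log u)$.*

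For $r=2$, $m\ge5$ and fixed $k$, unit jumps between neighbors therefore have vanishing cost. This happens already in ambient dimension $O(\log u)$. No choice of kernel, neighborhoods or local null spaces prevents it.

## 4. Multiscale block regularization

We now match this bound for $m<4r$. It is enough to treat one patch $\phi$ (Sec. E), so we regard $\mathcal X$ as a subset of $[0,1]^m$.

**Edges.** Choose nested maximal $2^{-j}$-separated subsets $\mathcal X_0\subset\mathcal X_1\subset\cdots$ of $\mathcal X$, and put $\mathcal X_{-1}=\emptyset$. Let $E_j$ consist of the pairs of distinct points of $\mathcal X_j$ that are within distance $3\sqrt m\,2^{-j}$ and are not both in $\mathcal X_{j-1}$. By packing, $|E_j|\lesssim2^{mj}$ and $\sum_j|E_j|\lesssim u$. Orient each edge $e=(x,x')$ and set

$$z_e(f)=\frac{f(x)-f(x')}{|x-x'|^\alpha}.$$

Continuity amounts to bounding $\max_e|z_e(f)|$. We dominate this maximum by a quadratic form, separately for each nonempty $E_j$.

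**Blocks.** If $m<2r$, put $\kappa_\ell=\ell$. Otherwise let $\kappa_\ell$ be the largest integer with

$$2^{m\kappa_\ell}\le27\cdot2^{2(r-\alpha)\ell}(\ell+3)^{-3}. \tag{2}$$

In both cases $\kappa_0=0$ and $\kappa_{\ell+1}-\kappa_\ell\in\{0,1\}$. Put $d_\ell=2^{m(\ell-\kappa_\ell)}$. Thus $d_\ell=1$ in the first case, and $d_\ell\asymp2^{\theta m\ell}(\ell+3)^3$ in the second.

Let $\mathcal P_\ell$ be the partition of $E_j$ into *blocks*, according to the dyadic cube of side $2^{-\kappa_\ell}$ that contains the first endpoint. Set

$$\eta=\tfrac14\min(\alpha,\tfrac12-\alpha),\qquad w_{-1}=2^{-\eta j},\qquad w_\ell=2^{-\eta j}+\frac{2^{-\eta(j-\ell)}}{\ell+1}.$$

**Lemma 2.** *Let $m<4r$. For $0\le\ell\le j$ and $B\in\mathcal P_\ell$, there are subspaces $V_B\subset\mathbb R^B$ of dimension $O(d_\ell)$ such that $V_B|_{B'}\subset V_{B'}$ for each child $B'$ of $B$, and*

$$\sup_{F\in\mathcal F}\ \min_{v\in V_B}\ \max_{e\in B}|z_e(F\circ\phi)-v_e|\lesssim2^{-m\ell/2}w_\ell .$$

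These spaces will be local null spaces. Kim et al. [8] augment theirs with linear functions. Here they must also absorb the wrinkles, which is why they grow.

**Skeletons.** A few edges control each space. The next lemma is the rectangular maximum-volume principle (see [10]). Its hierarchical use resembles skeletonization in fast direct solvers [9].

**Lemma 3.** *Every subspace $V_B\subset\mathbb R^B$ has a set $S_B\subset B$ with $|S_B|\le2\dim V_B$ and $\|v\|_\infty\le\|v\|_{\ell^2(S_B)}$ for all $v\in V_B$.*

**Algorithm 1: construction of the form $R_j$.**

1. Let $J$ be the smaller of $j$ and $\lceil m^{-1}\log_2|E_j|\rceil$, so that $2^{mJ}\asymp|E_j|$. Form $V_B$ and $S_B$ at levels $0,\dots,J$.
2. Split each block of $\mathcal P_J$ into as few parts of size at most $d_J$ as possible. These parts form $\mathcal P_{J+1}$, with $V_{B'}=\mathbb R^{B'}$ and $S_{B'}=B'$.
3. Put $\mathcal Q_{-1}(z)=\sum_{e\in S_{E_j}}z_e^2$. For $0\le\ell\le J$, writing $B$ for the parent of $B'$, put
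$$\mathcal Q_\ell(z)=\sum_{B'\in\mathcal P_{\ell+1}}\ \min_{v\in V_B}\sum_{e\in S_B\cup S_{B'}}(z_e-v_e)^2 .$$
4. Return
$$R_j(f)=4\Big(\sum_{\ell=-1}^Jw_\ell\Big)\sum_{\ell=-1}^J\frac{\mathcal Q_\ell(z(f))}{w_\ell}.$$

The regularizer on the patch is a constant multiple of $\sum_jR_j$.

**Proposition 2.** *Let $m<4r$. Every set of $u\ge2$ points on every $M\in\mathcal M_n$ has an $\alpha$-continuous regularizer of price $O(1)$ that is both $k$-sparse and of stencil size $k$, where*

$$k\lesssim\begin{cases}1,&m<2r,\\ u^\theta\log^3u,&2r\le m<4r.\end{cases}$$

**Summary.** For $2r\le m<4r$, the least $k$ that guarantees a bounded price in all ambient dimensions lies between $u^\theta/\log u$ and $u^\theta\log^3u$, up to constants. This holds for both notions in Definition 2.

## 5. Removing the sparsity constraint

A dense matrix can accommodate the coordinate functions of a wrinkle. From dimension $4r$ on, products of coordinates create a second obstruction.

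**Proposition 3.** *Let $m\ge4r$ and $n\ge C$.*

1. *There is a smooth $M\in\mathcal M_n$, isometric to the flat torus, such that the following holds almost surely for all sufficiently large independent uniform samples. For every regularizer $R$, at least four fifths of the points $X_i$ carry a spike $\zeta:M\to[0,1]$, supported within distance $Cn^{-1/m}$ of $X_i$, with*
$$\zeta(X_i)=1,\qquad R(\zeta)\lesssim n^{-2\gamma(m/2)}\Lambda(R).$$
*Moreover, every $\alpha$-continuous $R$ has $\Lambda(R)\gtrsim n^{2\gamma(\sigma)}$.*
2. *Every finite subset of every $M\in\mathcal M_n$ has an $\alpha$-continuous regularizer with $\Lambda(R)\lesssim n^{2\gamma(\sigma)}$.*

For bounded curvature and unit price, arbitrarily narrow spikes thus have bounded energy at $m=8$. Their energy tends to zero with $n$ for $m\ge9$. The exponent gains a further term at $m=12,16,\dots$, as polynomials of higher degree come into play.

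## 6. Discussion

The lower bounds are worst-case statements, and their manifolds depend on $(u,k)$ or on $n$. A fixed compact $C^\infty$ manifold falls under the first case of Proposition 2 by taking $r>m/2$, with constants that depend on its higher derivatives. Our results show that this dependence cannot be removed uniformly in $n$. They do not bear on the experiments of [8], where $n\le20$.

Two assumptions matter. First, smoothness is measured in the ambient space. Intrinsically smooth functions on our tori do not see the wrinkles. Second, the regularizer is quadratic. On a patch, the nonquadratic penalty $\max_ez_e(f)^2$ uses $O(u)$ edges and controls continuity at a bounded price in every dimension.

The constructions use the patches, and their coarse stencils join distant points. Definitions 1 and 2 involve only $\mathcal X$, so a suitable matrix can in principle be chosen from the data alone. We do not give a fast algorithm for this. We also leave open the factor $\log^4u$ between Propositions 1 and 2.

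## 7. Conclusion

We have determined, up to logarithms, how sparse a quadratic regularizer can be while enforcing $\alpha$-continuity at a price bounded uniformly in the ambient dimension. With only second-order control of the manifold, bounded stencils suffice through dimension three. Polynomially large stencils are necessary and sufficient in dimensions four to seven, and no matrix suffices from dimension eight.

## Supplemental material

### A. Proof of Lemma 1

Extend $\psi$ periodically and fix $\beta>\sup|\nabla\psi|^2$. By Nash's theorem [11], every closed smooth Riemannian manifold embeds smoothly and isometrically in a Euclidean space. Hence there is a smooth $\iota:\mathbb T^m\to\mathbb R^{n_0}$ with

$$D\iota^\top D\iota=\beta I-\nabla\psi\nabla\psi^\top .$$

If $g_i$ has frequency $L_i$, then $Dg_i^\top Dg_i=L_i^{2-2r}(\nabla\psi\nabla\psi^\top)(L_ix)$. So the map $\tilde g_i(x)=(g_i(x),L_i^{-r}\iota(L_ix))$ induces the constant metric $\beta L_i^{2-2r}I$.

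Let $\phi_*(x)=(2\pi)^{-1}(\cos2\pi x_t,\sin2\pi x_t)_{t\le m}$, and put

$$\phi=(c_1\phi_*,\,c_0\tilde g_1,\dots,c_0\tilde g_q,\,0).$$

Choose $c_0$ so small that $c_0^2\beta m\le3/4$ and the added coordinates together have derivatives of order at most $r$ bounded by $1$. Then choose $c_1\in[1/2,1]$ to make $\phi$ isometric.

The first block gives $|\phi(x)-\phi(x')|\ge\operatorname{dist}(x,x')/\pi$. Therefore the maps $x\mapsto\phi(y+x/2)$, for $y\in\{0,\frac14,\frac12,\frac34\}^m$, are patches that place the image in $\mathcal M_n$.

The image lies in a ball of radius $O(1)$. To prove (1), apply $T$ to the coordinate blocks $c_0g_i$ and multiply by a fixed smooth cutoff in the squared Euclidean norm. The derivative bounds are $O(\|T\|)$, independently of $n$. To prove (2), compose $\psi_Q$ with the angles of the first $m$ coordinate pairs, and cut off in their radii. ∎

### B. Proof of Proposition 1

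The counting step is in the spirit of matrix rigidity arguments [16]. We use two standard facts about independent random signs.

- For an orthogonal projection $\Pi$ of rank $d$, we have $\Pr(|\Pi\varepsilon|^2<d/2)\le2e^{-cd}$ [13].
- If $p\ge Ck\log(2D)$, then with probability at least $3/4$, sign vectors $\varepsilon_1,\dots,\varepsilon_p\in\mathbb R^D$ satisfy $\sum_a\langle\xi,\varepsilon_a\rangle^2\ge p|\xi|^2/2$ for all $\xi$ with at most $k$ nonzero entries [2].

**The sample.** Put $L=\lfloor u^{1/m}\rfloor$ and $D=L^m\asymp u$. Call a cube $Q$ *occupied* if it contains a data point with $\psi_Q=1$ and one with $\psi_Q=0$. Each cube is occupied with probability at least $c$, and moving one point changes the number of occupied cubes by at most two. By the bounded differences inequality, at least $2\beta D$ cubes are occupied with probability at least $1-e^{-cu}$, for a constant $\beta>0$.

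**The manifold.** For a positive semidefinite $D\times D$ matrix $G$, call an index $Q$ *rigid* if $G(y)\ge y_Q^2$ for all $y$. Let $\mathcal G$ be the set of such matrices with at least $\beta D$ rigid indices, entries bounded by $u^{2s+2}$, and either at most $ku$ nonzero entries or stencil size $k$.

We claim that for $p=\lceil Ck\log u\rceil$, some sign vectors satisfy

$$\sum_{a=1}^pG(\varepsilon_a)\ge\frac{\beta pD}{16}\qquad\text{for all }G\in\mathcal G. \tag{3}$$

Choose the signs at random. If $G$ has stencil size $k$, it is a sum of matrices $\xi\xi^\top$ in which $\xi$ has at most $k$ nonzero entries. Since $\operatorname{tr}G\ge\beta D$, the second fact gives (3) for all these $G$.

Now fix $G\in\mathcal G$ with at most $ku$ nonzero entries. Let $P$ be its spectral projection onto eigenvalues below $1/4$. Testing a rigid index with $y=Pe_Q$ gives $P_{QQ}^2\le P_{QQ}/4$. Hence $I-P$ has rank at least $3\beta D/4$, and $G\succeq(I-P)/4$. The first fact, applied to $p$ copies of $I-P$, shows that

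$$\sum_aG(\varepsilon_a)\ge3\beta pD/32$$

except with probability $2e^{-cpD}$.

By counting supports and discretizing entries, these matrices have a subset of size $\exp(O(ku\log u))$ that approximates each of them entrywise within $D^{-2}$. Such an approximation changes the sum by at most $p$. A union bound proves (3) for large $C$ and $u$.

Fix these signs. Apply Lemma 1 to the wrinkle of frequency $L$ with $v_Q=p^{-1/2}(\varepsilon_{1,Q},\dots,\varepsilon_{p,Q})$. The resulting manifold does not depend on the sample.

**The regularizer.** Suppose $\Lambda(R)\le1$. For a large constant $C_1$, define

$$t=C_1pL^{2r}/D,\qquad G(y)=t^{-1}R\Big(\sum_Qy_Q\psi_Q\Big).$$

Each data point lies in the support of at most one $\psi_Q$. So $G$ inherits the bound on nonzero entries or stencil size. By Lemma 1(2), its entries are $O(DL^{2s})$, hence at most $u^{2s+2}$.

Lemma 1(1), applied to coordinate $a$ of the wrinkle, gives $G(\varepsilon_a)\lesssim pL^{2r}/t=D/C_1$. For large $C_1$ this violates (3). Therefore $G$ has fewer than $\beta D$ rigid indices.

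At least $\beta D$ occupied cubes are thus not rigid. For each, choose $y$ with $y_Q=1$ and $G(y)<1$. Then $f=\sum_{Q'}y_{Q'}\psi_{Q'}$ has a unit jump between two data points of $Q$, and $R(f)<t$. This proves part 1.

For part 2, apply part 1 to $R/\Lambda(R)$. Continuity gives $1\lesssim u^{-2\alpha/m}\Lambda(R)\,t$, which is the claim. ∎

### C. Expansion of a smooth function on a patch

We combine multiscale corrections of local fits, as in [1], with a finite element form of paralinearization. The doubling from $r$ to $2r$ in the expansion is the one in Bony's theorem [3].

Let $\mathcal S_\ell$ be the continuous functions that are polynomials of degree at most $rs$ in each variable on every dyadic cube of side $2^{-\ell}$. Vector and tensor values are allowed.

The tensor-product Lagrange basis $\chi_\nu$ of $\mathcal S_\ell$ has $O(2^{m\ell})$ elements [5]. They are bounded and $O(2^\ell)$-Lipschitz, and $O(1)$ of them are nonzero on each cube. Every $W\in\mathcal S_\ell$ equals $\sum_\nu\chi_\nu W(\nu)$. In particular, $\operatorname{Lip}W\lesssim2^\ell\sup\|W\|$.

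Let $h_{\ell,c}$ be the multilinear hat functions at the grid vertices $c$. Blend the Taylor polynomials of $\phi$ of degree $r-1$ at these vertices, using $h_{\ell,c}$, and call the result $\phi_\ell$. Then $|\phi-\phi_\ell|\lesssim2^{-r\ell}$. For $\ell\ge1$, the corrections $\delta_\ell=\phi_\ell-\phi_{\ell-1}$ belong to $\mathcal S_\ell$ and satisfy $|\delta_\ell|\lesssim2^{-r\ell}$.

For $F\in\mathcal F$, let $P_c$ be its Taylor polynomial of degree $s-1$ at $\phi(c)$. Put

$$\Gamma_\ell(x,y)=\sum_ch_{\ell,c}(x)P_c(y),\qquad H_\ell=\Gamma_\ell-\Gamma_{\ell-1},\qquad\Gamma_{-1}=0.$$

For $q<s$ and $|y-\phi(x)|\lesssim2^{-\ell}$, Taylor's theorem gives $\|D_y^q\Gamma_\ell(x,y)-D^qF(y)\|\lesssim2^{-(s-q)\ell}$. Hence $F(\phi(x))=\sum_\ell H_\ell(x,\phi(x))$, and $\|D^q_yH_\ell(x,\phi_\ell(x))\|\lesssim2^{-(s-q)\ell}$.

Expand the polynomial $H_\ell(x,\cdot)$ at $\phi_\ell(x)$, and substitute $\phi-\phi_\ell=\sum_{\ell'>\ell}\delta_{\ell'}$. This yields the absolutely and uniformly convergent series

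$$F\circ\phi=\sum_{\boldsymbol\ell}T_{\boldsymbol\ell}[\delta_{\ell_1},\dots,\delta_{\ell_q}],\qquad\|T_{\boldsymbol\ell}(x)\|\lesssim2^{-(s-q)\ell_0}. \tag{4}$$

The sum is over $0\le q<s$ and $\boldsymbol\ell=(\ell_0<\ell_1\le\dots\le\ell_q)$. For each $0\le i\le q$, inserting the first $i$ corrections into $T_{\boldsymbol\ell}$ gives a tensor field in $\mathcal S_{\ell_i}$, since its degree in each variable is at most $1+r(s-1)$.

Put $\tau=\min(s,2r)$, $\delta_0=0$ and $\Psi_b=(1,2^{rb}\delta_b)$. Collect the terms of (4) by $(a,b)=(\ell_{q-1},\ell_q)$, taking $a=b=\ell_0$ when $q=0$. We obtain

$$F\circ\phi=\sum_{0\le a\le b}g_{a,b},\qquad g_{a,b}=2^{-\tau a-r(b-a)}\langle W_{a,b},\Psi_b\rangle\in\mathcal S_b, \tag{5}$$

with $W_{a,b}\in\mathcal S_a$ and $|W_{a,b}|\lesssim1$. Indeed, the sizes for $q=0$ and $q=1$ are $2^{-sa}$ and $2^{-(s-1)a-rb}$. For $q\ge2$, summing over the earlier indices leaves $O(2^{-ra-rb})$.

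The maps $\Psi_b$ are bounded, $O(2^b)$-Lipschitz, and independent of $F$.

### D. Proofs of Lemmas 2 and 3

We use the theorem of Carl and Pajor [4] in its dual form. Let $\xi_1,\dots,\xi_N$ lie in the unit ball of a Hilbert space, and let $1\le t\le N$ be an integer. Then some subspace of $\mathbb R^N$ of dimension less than $t$ approximates every vector $(\langle y,\xi_e\rangle)_e$ with $|y|\le1$, in the maximum norm, within $C\sqrt{\log(1+N/t)/t}$.

Consequently, for any real $t>0$, dimension at most $t$ suffices for error $C\sqrt{\log(2N)/t}$.

**Proof of Lemma 2.** Fix $B\in\mathcal P_\ell$ and write $\kappa=\kappa_\ell$. The endpoints of edges in $B$ meet $O(d_\ell)$ cubes of level $\ell$. So $z(\mathcal S_\ell)|_B$ has dimension $O(d_\ell)$, and it contains the contributions of all terms of (5) with $b\le\ell$.

Consider a term with $b>\ell$. Group the edges of $B$ by the pair of level-$a$ cubes containing their endpoints. Since edges have length $\asymp2^{-j}$,

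$$|z_e(\chi_\nu\Psi_b)|\lesssim2^{\alpha j}\min(1,2^{b-j})\le2^{\alpha b-\alpha|b-j|}.$$

Expanding $W_{a,b}$ in the Lagrange basis shows that, on each group,

$$z_e(g_{a,b})=\mu_{a,b}\langle y,\xi_e\rangle,\qquad\mu_{a,b}=2^{-\tau a-r(b-a)+\alpha b-\alpha|b-j|}.$$

Here $y$ lists $O(1)$ nodal values of $W_{a,b}$, so $|y|\lesssim1$. The vectors $\xi_e$ are bounded and independent of $F$.

*Case $m<2r$.* Take $V_B=z(\mathcal S_\ell)|_B$. These spaces are nested. Since $\min(\tau,r)\ge\sigma+4\eta$, the omitted terms total at most

$$C\sum_{b>\ell}(b+1)2^{-(m/2+4\eta)b-\alpha|b-j|}\lesssim2^{-m\ell/2}2^{-\eta j}.$$

*Case $2r\le m<4r$.* Now $\tau\ge\sigma+4\eta$ and $\tau\ge r+1$. Put $a^*=\max(a,\kappa)$. On each group, use the Carl–Pajor subspace with dimension at most

$$t_{a,b}=2^{m(\ell-a^*)-2\eta(a+|b-j|)} .$$

For $a>\ell$ this is the zero subspace. For $a\le\ell$ there are $O(2^{m(a^*-\kappa)})$ groups, because edges have length $O(2^{-a})$. Summing over groups and over $(a,b)$, the added dimension is $O(d_\ell)$.

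Since $\log(2|E_j|)\lesssim j+1$, the total error is at most

$$C\,2^{-m\ell/2}\sqrt{j+1}\sum_{b>\ell}\sum_{a\le b}2^{ma^*/2+\eta(a+|b-j|)}\mu_{a,b}. \tag{6}$$

A summand with $a\ge\kappa$ equals

$$2^{-(\tau-\sigma-\eta)a-(r-\alpha)(b-a)-(\alpha-\eta)|b-j|}.$$

All three coefficients are at least $3\eta$, and $a+(b-a)+|b-j|\ge j$. So these summands total $O(2^{-2\eta j})$.

For $a<\kappa$, the sum over $a$ is bounded because $\tau-r>\eta$. By (2), these summands total at most

$$C\,2^{m\kappa/2}\sum_{b>\ell}2^{-(r-\alpha)b-3\eta|b-j|}\lesssim(\ell+3)^{-3/2}\,2^{-3\eta(j-\ell)}.$$

As $j+1\le(\ell+1)(j-\ell+1)$, expression (6) is $O(2^{-m\ell/2}w_\ell)$.

Finally, enlarge each space by the restrictions of the spaces of its ancestors. This makes the spaces nested, and it preserves the dimension bound because $\sum_{\ell'\le\ell}d_{\ell'}\lesssim d_\ell$. ∎

**Proof of Lemma 3.** Let $d=\dim V_B$. We may assume $0<2d<|B|$. Write the elements of $V_B$ as $v_e=\langle y,\xi_e\rangle$, where the $\xi_e$ span $\mathbb R^d$. Put $G_S=\sum_{e\in S}\xi_e\xi_e^\top$, and choose $S$ of size $2d$ to maximize $\det G_S$.

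For $e\notin S$ and $S'=S\cup\{e\}$, the Cauchy–Binet formula gives

$$(d+1)\det G_{S'}=\sum_{i\in S'}\det G_{S'\setminus\{i\}}\le(2d+1)\det G_S.$$

Since $\det G_{S'}=(1+\xi_e^\top G_S^{-1}\xi_e)\det G_S$, we get $\xi_e^\top G_S^{-1}\xi_e\le1$. Cauchy–Schwarz now gives $|v_e|\le\|v\|_{\ell^2(S)}$. For $e\in S$ this is immediate. ∎

### E. Proof of Proposition 2

**Reduction to one patch.** Suppose that each patch has a suitable regularizer for its data points. Sum these, and add the squared differences between one representative data point from each nonempty patch. Pairs within distance $1/A$ share a patch. For all other pairs, passing through the representatives gives $|f_i-f_j|\lesssim R(f)^{1/2}$. So a constant multiple of the sum is $\alpha$-continuous. The bounds on price and sparsity change only by constants.

**Continuity.** Let $\Pi_Bz\in V_B$ be the least squares fit to $z$ on $S_B$. Lemma 3 gives $\|\Pi_Bz\|_\infty\le\|z\|_{\ell^2(S_B)}$. If $B'$ is a child of $B$, both fits reproduce every $v\in V_B$ on $B'$. Hence

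$$\max_{B'}|\Pi_{B'}z-\Pi_Bz|\le2\min_{v\in V_B}\|z-v\|_{\ell^2(S_B\cup S_{B'})}.$$

At level $J+1$ the fit is $z$ itself. Telescoping and Cauchy–Schwarz give

$$\max_{e\in E_j}|z_e(f)|\le2\sum_{\ell=-1}^J\mathcal Q_\ell(z(f))^{1/2}\le R_j(f)^{1/2}.$$

For a data point $x$, let $x_j$ be a nearest point of $\mathcal X_j$. Then $x_j$ and $x_{j+1}$ coincide or form an edge of length $O(2^{-j})$, and eventually $x_j=x$. Given another point $x'$, take the largest $j\ge0$ with $|x-x'|\le2^{-j}$, or $j=0$ if there is none. Then $x_j$ and $x'_j$ also coincide or form an edge. Summing along the two chains gives

$$|f(x)-f(x')|\lesssim|x-x'|^\alpha\max_e|z_e(f)|.$$

So a constant multiple of $\sum_jR_j$ is $\alpha$-continuous.

**Price.** For $\ell\ge0$, the form $\mathcal Q_\ell$ has $O(2^{m\kappa_\ell})$ terms, each involving $O(d_\ell)$ edges. By Lemma 2,

$$\mathcal Q_\ell(z(F\circ\phi))\lesssim2^{m\kappa_\ell}d_\ell\,2^{-m\ell}w_\ell^2=w_\ell^2.$$

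The bound $O(w_\ell^2)$ also holds for $\ell=-1$, since the root skeleton has $O(1)$ edges and $F\circ\phi$ is $O(1)$-Lipschitz. Thus $R_j(F\circ\phi)\lesssim(\sum_\ell w_\ell)^2\lesssim(j+1)^{-2}$, which is summable in $j$.

**Sparsity.** Each term of $R_j$ involves $O(d_J)$ points. The number of nonzero entries of $R_j$ is at most

$$C\sum_{\ell=0}^{J}2^{m\kappa_\ell}d_\ell^2\lesssim2^{mJ}d_J\lesssim|E_j|\,d_J.$$

We have $d_J=1$ when $m<2r$, and $d_J\lesssim u^\theta\log^3u$ otherwise. Since $\sum_j|E_j|\lesssim u$, the claim follows. ∎

### F. Proof of Proposition 3

**Lower bound.** Averaging over random signs is the type and cotype argument used in [15]. The task is to realize the signed spikes by ambient polynomials of small norm.

Put $q=\lfloor m/(2r)\rfloor\ge2$. Choose an integer $b\asymp n^{1/m}$ such that $p=b^m$ satisfies $n\ge qp+C$. We use wrinkles of frequencies $L_i=b^i$ for $i<q$, and $L_q=L=b^{q-1}$.

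For $i<q$, let $v_{i,Q}$ be the standard basis vector that indexes $Q$ among the $p$ children of its parent. Let the vectors $v_{q,Q}$ have independent random entries $\pm p^{-1/2}$. Each of the $D=L^m$ finest cubes $Q$ has ancestors $Q_1,\dots,Q_{q-1}=Q$. For signs $\varepsilon_Q$, set

$$T_\varepsilon=\sum_Q\varepsilon_Q\,v_{1,Q_1}\otimes\dots\otimes v_{q-1,Q_{q-1}}\otimes v_{q,Q}.$$

The products of the first $q-1$ factors are orthonormal. So at fixed unit arguments, $T_\varepsilon$ is a weighted sum of independent signs with variance at most $1/p$.

The norm of $T_\varepsilon$ is at most twice its maximum over a product of $1/(2q)$-nets, which can be chosen with at most $(1+4q)^{qp}$ elements. Hoeffding's inequality and a union bound give $\mathbb E\|T_\varepsilon\|^2\lesssim1$ for each $\varepsilon$. We can therefore fix the $v_{q,Q}$ so that $\mathbb E_\varepsilon\|T_\varepsilon\|^2\lesssim1$ for uniform random $\varepsilon$. Take $M$ from Lemma 1.

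Put $\zeta_Q=\psi_Q\prod_{i<q}\psi_{Q_i}$ and $\mu=\prod_iL_i^{-r}$. Orthonormality gives $T_\varepsilon(g_1,\dots,g_q)=\mu\sum_Q\varepsilon_Q\zeta_Q$. By Lemma 1(1), every regularizer satisfies

$$\frac1D\sum_QR(\zeta_Q)=\frac1D\,\mathbb E_\varepsilon R\Big(\sum_Q\varepsilon_Q\zeta_Q\Big)\lesssim\frac{\Lambda(R)}{D\mu^2},$$

where

$$D\mu^2=b^{\sum_{i=2}^q(m-2ir)}\asymp n^{2\gamma(m/2)}.$$

By Markov's inequality, all but $D/20$ cubes have $R(\zeta_Q)\lesssim\Lambda(R)/(D\mu^2)$. Also, $\sum_Q\zeta_Q=1$ outside a set of volume at most $1/20$.

Almost surely, for all large $u$, three things hold. Every cube contains at most $2u/D$ data points. At most $u/10$ points lie in the exceptional set. Every cube $Q$ contains a data point with $\zeta_Q=0$. The first two facts give the required spikes at four fifths of the points.

By the third, each such spike has a unit jump over distance $O(1/L)$. If $R$ is $\alpha$-continuous, it follows that $\Lambda(R)\gtrsim L^{2\alpha}D\mu^2\asymp n^{2\gamma(\sigma)}$.

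**Upper bound.** By Sec. E we may work on one patch. For a term of (4) with $q\ge1$, write $\ell_i=\ell_0+k_i$ and put

$$N=\min_{0\le i<q}2^{mk_i}n^{q-1-i}.$$

For a minimizing $i$, insert the first $i$ corrections into $T_{\boldsymbol\ell}$, and expand the result in the Lagrange basis of $\mathcal S_{\ell_i}$. The term becomes $\langle y_{\boldsymbol\ell},\Phi_{\boldsymbol\ell}(x)\rangle$, where

$$\Phi_{\boldsymbol\ell}=2^{-\alpha\ell_q}\Big(\chi_\nu\bigotimes_{t>i}2^{r\ell_t}\delta_{\ell_t}\Big)_\nu .$$

This map is independent of $F$, and its $\alpha$-Hölder constant is $O(1)$.

A $d$-linear form on $\mathbb R^n$ of norm one has Hilbert–Schmidt norm at most $n^{(d-1)/2}$, as is seen by fixing basis vectors in all but one argument. Therefore

$$|y_{\boldsymbol\ell}|\lesssim\omega_{\boldsymbol\ell}:=2^{-(s-\sigma)\ell_0}\sqrt N\;2^{\alpha k_q-r(k_1+\dots+k_q)}.$$

For $q=0$, the same holds with $\Phi_{\boldsymbol\ell}=2^{-\alpha\ell_0}(\chi_\nu)_\nu$ and $\omega_{\boldsymbol\ell}=2^{-(s-\sigma)\ell_0}$.

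We now bound $\Omega=\sum\omega_{\boldsymbol\ell}$. The sum over $\ell_0$ converges. Group the terms with $q\ge1$ by $n^t\le N<2n^t$, where $n^t$ ranges over the powers of two. In such a group,

$$t\le q-1,\qquad 2^{mk_q}\ge n^t,\qquad 2^{mk_{q-1-i}}\ge n^{t-i}\quad(0\le i\le q-2).$$

Summing geometric series bounds the contribution of the group by $Cn^{e(t)/m}$, where

$$e(t)=(\sigma-r)t-r\sum_{i\ge0}(t-i)_+ .$$

The successive slopes of $e$ are $\sigma-2r,\sigma-3r,\dots$, and none is zero. Its maximum is $m\gamma(\sigma)$, and the group bounds decay geometrically on both sides of the maximum. Hence $\Omega\lesssim n^{\gamma(\sigma)}$.

Finally, for data points with parameters $x_i$, set

$$K_{ij}=\sum_{\boldsymbol\ell}\omega_{\boldsymbol\ell}\langle\Phi_{\boldsymbol\ell}(x_i),\Phi_{\boldsymbol\ell}(x_j)\rangle+\epsilon\,\mathbf 1_{i=j},\qquad R=C\,\Omega K^{-1}.$$

For small $\epsilon>0$, we have $K_{ii}+K_{jj}-2K_{ij}\lesssim\Omega|x_i-x_j|^{2\alpha}$. By Cauchy–Schwarz, $R$ is $\alpha$-continuous. For $f=F|_{\mathcal X}$, the feature expansion gives

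$$f^\top K^{-1}f\le\sum_{\boldsymbol\ell}|y_{\boldsymbol\ell}|^2/\omega_{\boldsymbol\ell}\lesssim\Omega.$$

Thus $\Lambda(R)\lesssim\Omega^2\lesssim n^{2\gamma(\sigma)}$. ∎
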